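\documentclass[3p,times]{elsarticle}
\usepackage{amsmath,amssymb}

\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newenvironment{myproof}{\noindent\textbf{Proof.\ }}{\hfill$\Box$\smallskip}

\def\DEP{\textsf{DEP}}
\def\EP{\textsf{EP}}

\begin{document}
\begin{frontmatter}

\title{A Short Proof that Behavior-Based Building Evacuation is NP-Hard}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
An evacuation plan is only as good as the occupants' response to it. Mazumdar, Pal, Parisi and Subrahmanian modeled this response and proved that the resulting planning problem is NP-hard, relying on the hardness of undirected two-commodity integral flow. In this paper, we give a short proof directly from satisfiability. It uses one fixed behavior: people accept a plan only if it keeps them together. The proof covers all the restricted cases of the original result, and it needs just one starting vertex, one exit and two time steps.
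\end{abstract}

\end{frontmatter}

\section{Introduction}

Suppose a family in a burning hotel is told to split up and leave through rooms that are far apart. The plan may respect every capacity in the building, and the family may still reject it. Concern for relatives is a documented feature of escape behavior in real fires~\cite{sime}. A planner should therefore judge a plan by what people will do once they have received it.

Mazumdar et al.~\cite{bbevac} formalized this with a \emph{behavior model}, which turns the announced schedule into a probability distribution over the schedules actually carried out. Their decision problem, \DEP, asks whether some announcement gets at least $K$ people out by a deadline, in expectation. They proved that \DEP\ is NP-hard~\cite[Theorem~1]{bbevac}. They deduced that the optimization problem, \EP, is NP-hard even with unit edge capacities and travel times, at most two starting vertices, and deterministic behavior~\cite[Corollaries~1 and~2]{bbevac}.

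In this paper, we obtain all of these results from the family's objection. Put $m$ people in a hall that is separated from the exit by a layer of one-person rooms, and give them two steps to get out. After the first step they must occupy $m$ different rooms. \emph{If they insist on staying next to one another, these rooms must form a clique.} When the rooms are the literals of a formula, such a clique is a satisfying assignment. The only result we use without proof is the NP-hardness of satisfiability.

\section{Related Work}

The proof of Mazumdar et al.~\cite{bbevac} is the only earlier one we know of. It starts from undirected two-commodity integral flow with unit capacities. Even et al.~\cite{eis} proved that problem hard by reducing satisfiability to its directed version, and the directed version to the undirected one. The third reduction, in~\cite{bbevac}, decomposes two flows into paths, removes cycles and schedules one person on each path. For the converse, it rebuilds two flows from a schedule. We keep one idea from~\cite{bbevac}: people obey a plan that passes a test, and miss the deadline otherwise. With a different test, the whole chain of flow problems can be dropped.

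Karp~\cite{karp} reduced satisfiability to the clique problem by joining compatible literals of different clauses. Our graph of rooms is his graph. We include the few lines of his argument in our proof.

Fioravantes et al.~\cite{fioravantes} give the closest construction outside evacuation planning. They reduce multicolored clique to path finding for agents who must remain connected. A makespan of three forces the agents through successive layers of vertex and edge gadgets. We use a tight deadline for the same purpose, but pairwise adjacency lets us do without the gadgets. Other hardness results for agents who must stay close appear in~\cite{fekete,suzuki}, and Bil\`o et al.~\cite{bilo} study moving pebbles onto a clique.

Table~\ref{tab:comparison} compares the two proofs for \DEP.

\begin{table}[!t]
\centering
\begin{tabular}{|l|c|c|}\hline
 & Mazumdar et al.~\cite{bbevac} & This paper \\ \hline
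Hard problem cited & two-commodity integral flow & satisfiability \\ \hline
Reductions, counted from satisfiability & 3 & 1 \\ \hline
Flow decomposition needed & yes & no \\ \hline
Groups of people / starting vertices / exits & 2 / 2 / 2 & 1 / 1 / 1 \\ \hline
Deadline & $|V|-1$ & 2 \\ \hline
\end{tabular}
\caption{Two proofs that \DEP\ is NP-hard.}
\label{tab:comparison}
\end{table}

\section{Behavior-Based Evacuation Framework}

We first recall the model of~\cite{bbevac}. Fix a finite set $P$ of people and the time points $T=\{0,\dots,t_{\max}\}$.

\begin{definition}[Building graph]
A \emph{building graph} $G=\langle V,E,EX,c,d\rangle$ consists of a graph $(V,E)$, a set $EX\subset V$ of exits, an integer capacity $c$ on every vertex and edge, and an integer travel time $d$ on every edge. Each exit has capacity at least $|P|$.
\end{definition}

Edges may be walked in either direction. A \emph{location} is a vertex or an edge, and a \emph{state} assigns a location to each person.

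\subsection{Evacuation Schedules}

A schedule $es$ specifies a state for each $t\in T$, beginning with a given initial state $s_0$. We write $es_p(t)$ for the location of person $p$ at time $t$.

\begin{definition}[Weak and strong evacuation schedules]\label{def:schedules}
A schedule $es$ is a \emph{weak evacuation schedule} (WES) if the following hold for every person $p$.
\begin{enumerate}
\item In one step from a vertex, $p$ stays, enters an incident edge, or moves to an adjacent vertex.
\item In one step from an edge, $p$ stays or moves to one of its endpoints.
\item If $p$ is at one endpoint of an edge $e$ and is at the other endpoint $k$ steps later, then $k\geq d(e)$.
\item Once at an exit, $p$ remains there.
\end{enumerate}
A WES is a \emph{strong evacuation schedule} (SES) if no location ever holds more people than its capacity, and everybody is at an exit at time $t_{\max}$.
\end{definition}

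For instance, the \emph{idle} schedule, which remains in state $s_0$ throughout, is a WES.

\begin{definition}[Behavior model]
A \emph{behavior model} $\beta$ assigns to each SES a probability distribution over WESs. It is \emph{deterministic} if each of these distributions is concentrated on a single WES, which we then denote by $\beta(es)$.
\end{definition}

\subsection{Behavior-Based Evacuation Problem}

For an SES $es$ and a deadline $D\leq t_{\max}$, let $\mathbb{E}[N_{es}(D)]$ be the expected number of people who are at an exit at time $D$ in a schedule drawn from $\beta(es)$.

\begin{definition}[\EP\ and \DEP]
The \emph{evacuation problem} \EP\ takes $G$, $s_0$, $\beta$ and $D\leq t_{\max}$, and asks for an SES $es$ that maximizes $\mathbb{E}[N_{es}(D)]$. Its decision version \DEP\ also takes a number $K\leq |P|$, and asks whether some SES $es$ has $\mathbb{E}[N_{es}(D)]\geq K$.
\end{definition}

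As in the proof in~\cite{bbevac}, a behavior model is specified by a rule, rather than by a table of all schedules.

\section{Complexity of the Evacuation Problem}

All the instances in the main proof share the following rule, which can be evaluated in polynomial time.

\begin{definition}[Group Behavior Model (GBM)]
A schedule is \emph{cohesive} if, at each time point, any two people are at the same location or at adjacent vertices. GBM is the deterministic behavior model with $\beta(es)=es$ when $es$ is cohesive, and with $\beta(es)$ the idle schedule otherwise.
\end{definition}

\begin{theorem}\label{thm:main}
\DEP\ is NP-hard, even when the behavior model is GBM.
\end{theorem}

\begin{myproof}
We reduce from satisfiability, which is NP-hard~\cite{cook,karp}: given a formula $\varphi=C_1\wedge\dots\wedge C_m$, where $m\geq 1$ and each clause $C_i$ is a nonempty set of literals, decide whether some truth assignment makes a literal of every clause true.

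The building has a hall $h$, one exit $ex$, and a room $(i,\ell)$ for each $i$ and each literal $\ell\in C_i$. Join every room to $h$ and to $ex$. Join two rooms $(i,\ell)$ and $(j,\ell')$ iff $i\neq j$ and $\ell'$ is not the negation of $\ell$. Rooms have capacity $1$, the vertices $h$ and $ex$ have capacity $m$, and $c(e)=d(e)=1$ for every edge $e$. Place people $p_1,\dots,p_m$ at $h$, and set $D=t_{\max}=2$ and $K=m$. This takes polynomial time.

Every SES has all $m$ people at the exit at time $2$, and the idle schedule has none. Hence
\begin{equation}\label{eq:value}
\mathbb{E}[N_{es}(2)]=m \ \text{ if $es$ is cohesive},\qquad \mathbb{E}[N_{es}(2)]=0 \ \text{ otherwise}.
\end{equation}
It remains to show that $\varphi$ is satisfiable iff some cohesive SES has everybody at $ex$ at time $2$.

($\Rightarrow$)
Take a satisfying assignment and a true literal $\ell_i$ in each $C_i$. Put $p_i$ at $h$, $(i,\ell_i)$, $ex$ at times $0$, $1$, $2$. No two people use the same room or edge, so this is an SES. Everybody is at the same vertex at times $0$ and $2$. At time $1$ the occupied rooms are pairwise adjacent, since no true literal is the negation of another. So the SES is cohesive.

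($\Leftarrow$)
Take such an SES. Each person goes from $h$ to $ex$ in two steps. No edge joins $h$ to $ex$, so by items 1 and 2 of Definition~\ref{def:schedules}, each person is in a room at time $1$. These $m$ rooms are distinct by capacity, and hence pairwise adjacent by cohesion. Thus there is one for each clause, and none of their literals is the negation of another. Making all these literals true satisfies $\varphi$.
\end{myproof}

\begin{example}
\em
For $\varphi=(x\vee y)\wedge(\neg x)$, the rooms are $(1,x)$, $(1,y)$ and $(2,\neg x)$. Any two of them give a feasible way out for the two people. Only $(1,y)$ and $(2,\neg x)$ are adjacent, so the people accept only this pair. It corresponds to the assignment in which $y$ is true and $x$ is false.~\hfill$\Box$
\end{example}

Example~3 of~\cite{bbevac} also counts people against an edge's capacity when they cross it between consecutive time points. The proof holds under this reading too, because the schedule in ($\Rightarrow$) uses each edge at most once.

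The same instances yield Corollaries~1 and~2 of~\cite{bbevac}, in a sharper form.

\begin{corollary}\label{cor:ep}
\EP\ is NP-hard, and remains so when
(i) all edges have unit capacity and unit travel time;
(ii) everybody starts at the same vertex;
(iii) the behavior model is deterministic; and
(iv) there is one exit and $D=2$.
Under these restrictions, it is NP-hard even to find an SES that achieves a positive fraction of the optimum.
\end{corollary}

\begin{myproof}
The instances above satisfy (i)--(iv). Each has an SES, obtained by sending $p_i$ through any room of clause $C_i$. By~\eqref{eq:value} and the equivalence just proved, an SES achieving a positive fraction of the optimum is cohesive iff $\varphi$ is satisfiable. Cohesion can be checked in polynomial time.
\end{myproof}

It is also remarked in~\cite{bbevac} that hardness persists when the behavior model maps SESs to SESs. The idle schedule is not strong in our instances, but a small change covers this case.

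\begin{corollary}
\DEP\ and \EP\ are NP-hard under (i)--(iv) even if $\beta(es)$ is an SES for every SES $es$.
\end{corollary}

\begin{myproof}
Keep the same building, with $D=2$ and $K=m$, but set $t_{\max}=3$. A cohesive SES is obeyed as before. Given any other SES, whose last person reaches the exit at time $\tau$, everybody waits $t_{\max}-\tau$ steps and then follows it. Waiting only repeats the initial state, so the result is an SES. Its last person reaches the exit at time $3>D$. Thus $\mathbb{E}[N_{es}(2)]=m$ iff $es$ is cohesive and has everybody at $ex$ at time $2$. Parts ($\Rightarrow$) and ($\Leftarrow$) above, with everybody remaining at $ex$ at time $3$, show that such an SES exists iff $\varphi$ is satisfiable. This proves the claim for \DEP. For \EP, it suffices to evaluate an optimal SES.
\end{myproof}

\section{Conclusions}

We have shown that the NP-hardness of behavior-based evacuation follows in one step from satisfiability, with no use of network flows. A single group that refuses to be separated is enough, even when the exit is two steps away. The formula is encoded entirely in the building, and the behavior rule is the same for every formula.

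Like the result of~\cite{bbevac}, ours is a worst-case statement about a stylized behavior. It does not determine the complexity of the delayed and nearest exit behavior models studied there.

\end{document}
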